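# Subset Selection along a Path of Matrices: the Classical Bound is Nearly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Every real $m\times n$ matrix of rank $n$ has $n$ rows that express the others with a coefficient matrix of norm at most $\sqrt{n(m-n)}$. Conjecturally $\sqrt m$ suffices in the spectral norm. We let the matrix vary continuously while the selected rows are exchanged one at a time. We prove that the classical bound can then always be maintained, up to an absolute constant. We also prove that on some paths it cannot be improved by a factor $d^{\varepsilon}$, where $\varepsilon>0$ is fixed and $d=\min(n,m-n)$ is large. This holds however many exchanges are made, even though the conjectured bound is attainable at every point of these paths.

## 1. Introduction

De Hoog and Mattheij [11, 12] studied how to choose $k\ge n$ rows of a matrix $X\in\mathbb R^{m\times n}$ of rank $n$ so that the result is far from singular. For an index set $S$ of size $k$, let $A=X_S$ consist of the rows in $S$, let $B$ consist of the others, and put $Y=B(A^TA)^{-1/2}$. By deleting rows greedily, they showed that each of the bounds

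$$\|A^+\|_F^2\le\frac{m-n+1}{k-n+1}\|X^+\|_F^2,\qquad \|Y\|_F^2\le\frac{n(m-k)}{k-n+1}\tag{1}$$

can be achieved. For $k=n$ the matrix $Y$ has the same singular values as $BA^{-1}$, and we obtain

$$\|Y\|_2\le\|Y\|_F\le\sqrt{n(m-n)}.\tag{2}$$

The same factor governs rank-revealing QR factorisations [9, 10]. Goreinov, Tyrtyshnikov and Zamarashkin [8] conjectured that it is far too large, and that some square submatrix always satisfies

$$1+\|Y\|_2^2\le m.\tag{3}$$

In applications the matrix often moves. In the Riccati method for boundary value problems [1], for example, a moving subspace is represented by $BA^{-1}$, and the selected coordinates are changed when this matrix becomes large. This leads to the following problem.

The *distance* between index sets $S,T$ of equal size is $|S\setminus T|$. A *walk with steps at most $r$* is a finite sequence of such sets in which neighbours are at distance at most $r$. Let $X(t)$, $0\le t\le1$, be a continuous path of real matrices of rank $n$. A *continuation* is a walk $S_1,\dots,S_N$ together with times $0=t_0\le\dots\le t_N=1$, where $S_i$ is in use on $[t_{i-1},t_i]$. The whole path may be known in advance, and $N$ is unrestricted.

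For $m>n$, let $\kappa(m,n)$ be the infimum of the numbers $\kappa$ such that every path has a continuation by $n$-sets, with steps at most 1, along which $\|Y\|_2\le\kappa$. Our main result is that

$$d^{-\varepsilon}\sqrt{n(m-n)}\;\le\;\kappa(m,n)\;\le\;C\sqrt{n(m-n)},\qquad d=\min(n,m-n).\tag{4}$$

Here $C$ is an absolute constant, and the lower bound holds for each $\varepsilon>0$ once $d$ is large enough. Both bounds also hold for the Frobenius norm.

The closest earlier work concerns a single matrix. Algorithms and refinements of (1) are given in [2, 14, 15, 21]; for $k=n$ their bounds have the order of (2). Conjecture (3) has been proved for two columns [18], and its complex analogue is false (see the discussion in [19]). We know of no earlier result in which the order of (2) is shown to be needed for the spectral norm of real matrices with $d$ large.

The lower bound in (4) comes from a theorem on Gaussian matrices: their unusually well conditioned square submatrices cannot be linked by exchanges over long distances. The idea of excluding such walks by a forbidden configuration of solutions comes from the overlap gap method [7], which is applied to matrix discrepancy in [13]. The extraction of a tree from a walk is a device from percolation theory [17]. Our main analytic tool is the comparison of Gaussian matrices with free operators in [3].

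In section 2 we prove the upper bound (Theorem 1, for every $k$), the Gaussian result (Theorem 2) and the lower bound (Theorem 3). In section 3 we compare the bounds.

## 2. Results

We write $|v|$ for the Euclidean norm, and $c,C$ for positive constants that may change from line to line. The norms of $A^+$ and $Y$ are taken to be infinite if $A$ is rank deficient.

We begin with row deletion. Define the *level* of $S$ as $\ell(S)=|S|-n+1$, and put

$$f(S)=\|X_S^+\|_F^2,\qquad g(S)=\ell(S)f(S).$$

Let $x_a^T$ be row $a$ of $X$. If $f(S)<\infty$, put $w_a(S)=1-x_a^T(X_S^TX_S)^{-1}x_a$ for $a\in S$, and $w_a(S)=0$ otherwise. Enlarging $S$ cannot increase $f$ or decrease $w_a$. Taking traces and using the Sherman–Morrison formula gives

$$\sum_a w_a(S)=\ell(S)-1,\qquad \sum_{a:\,w_a(S)>0}w_a(S)\Big(\frac{f(S-a)}{f(S)}-1\Big)\le1.\tag{5}$$

Hence, if $\ell(S)\ge2$, some deletion does not increase $g$. This is the argument of [11, 12].

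We need to delete the same row from two sets $P,Q$ of level $\ell$ on which $f$ is finite. Put $\Omega=\sum_a\min(w_a(P),w_a(Q))$. Since $\max(w_a(P),w_a(Q))\le w_a(P\cup Q)$, we have

$$\Omega\ge\ell-1-|P\setminus Q|.\tag{6}$$

Suppose $\Omega>0$, and average (5) with weights $\min(w_a(P),w_a(Q))$. For any $\alpha,\beta\ge0$ we find a common row whose deletion multiplies $f(P)$ by $1+x$ and $f(Q)$ by $1+y$, where

$$\alpha x+\beta y\le(\alpha+\beta)/\Omega.\tag{7}$$

**Lemma 1.** There is an absolute constant $\ell_0$ with the following property. Let $P,Q$ have level $\ell\ge\ell_0$ and distance at most $2\sqrt\ell$, and let $g(P),g(Q)\le\gamma$. For each integer $0\le r\le2\sqrt\ell$ there is a set $F\subset P\cap Q$ of size $r$ with

$$g(P\setminus F),\ g(Q\setminus F)\le\gamma\exp(15\ell^{-2/3}).$$

**Proof:** Put $\zeta=\ell^{-1/6}$ and $p=\ell^{2/3}$. We delete common rows one at a time and follow $\Psi=f(P)^p+f(Q)^p$ for the current sets. By (6), $1/\Omega\le(1+\zeta)/\ell$ throughout.

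Let $\alpha=f(P)^p/\Psi$. By (7) we can delete a row with

$$(\alpha+\zeta)x+(1-\alpha+\zeta)y\le(1+4\zeta)/\ell.$$

Then $px\le2\zeta$, so $(1+x)^p\le1+(1+2\zeta)px$, and likewise for $y$. Thus $\log\Psi$ increases by at most $p(1+7\zeta)/\ell$.

After $r$ deletions, $\log\max(f(P),f(Q))$ has increased by at most $1/p+r(1+7\zeta)/\ell$. The logarithm of the level has decreased by at least $r/\ell$, and the result follows. #

**Lemma 2.** Let $P,Q$ have level $\ell\ge2$ and distance at most 1, and let $f(P),f(Q)\le\gamma$. Then there are $P'\subset P$ and $Q'\subset Q$, of level $\ell-1$ and at distance at most 1, with $f(P'),f(Q')\le9\gamma$.

**Proof:** If $P=Q$, use (5). Otherwise write $R=P\cup Q$, $P=R-a$ and $Q=R-b$. Put

$$H=I-X_RX_R^+,\qquad U=X_R(X_R^TX_R)^{-2}X_R^T,\qquad \xi=\frac{|H_{ab}|}{\sqrt{H_{aa}H_{bb}}}.$$

The Woodbury formula gives $f(R\setminus F)=f(R)+\operatorname{tr}(H_{FF}^{-1}U_{FF})$ whenever $H_{FF}$ is invertible.

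If $\xi^2\le1/2$, then for $F=\{a,b\}$ the matrix $H_{FF}$ dominates a quarter of its diagonal part. Hence $f(P\cap Q)\le8\gamma$, and we take $P'=Q'=P\cap Q$.

If $\xi^2>1/2$, let $u,v$ be columns $a,b$ of $H$, scaled to unit length. Then $w_i(P)=H_{ii}-u_i^2$ and $w_i(Q)=H_{ii}-v_i^2$. Therefore

$$\sum_i|w_i(P)-w_i(Q)|\le|u-v|\,|u+v|=2\sqrt{1-\xi^2}.$$

It follows that $\Omega\ge1-1/\sqrt2>1/4$, and (7) gives a common deletion with $x+y\le8$. #

**Theorem 1.** There is an absolute constant $C$ such that, for $n\le k\le m$, every continuous path of real $m\times n$ matrices of rank $n$ has a continuation by $k$-sets, with steps at most 1, along which

$$\|A^+\|_F^2\le C\,\frac{m-n+1}{k-n+1}\|X(t)^+\|_F^2.$$

**Proof:** First fix $X$, and put $g_0=(m-n+1)\|X^+\|_F^2$. Call a chain of single deletions, from all $m$ rows down to $k$ rows, *admissible* if $g\le2g_0$ on it. We claim that the ends of two admissible chains $(P_\ell)$ and $(Q_\ell)$ are joined by a walk with steps at most 1 on which $g\le Cg_0$.

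At the top level the two chains agree, and we start with the walk that repeats the full set. Suppose that $T_0,\dots,T_N$ joins $P_\ell$ to $Q_\ell$ with steps at most $r$. Let $r'\le r$, and choose sets $F_i\subset T_{i-1}\cap T_i$ of size $r'$. Then

$$P_{\ell-r'},\ T_0\setminus F_1,\ T_1\setminus F_1,\ T_1\setminus F_2,\ T_2\setminus F_2,\ \dots,\ T_N\setminus F_N,\ Q_{\ell-r'}\tag{8}$$

is a walk at level $\ell-r'$, again with steps at most $r$.

Suppose now that we have a walk with steps at most 1 at a level $\ell\ge2\ell_0$. Take $r=\lfloor\sqrt\ell\rfloor$ and choose the $F_i$ by Lemma 1. At most $\sqrt\ell$ applications of (8) bring us to level $\max(\lceil\ell/2\rceil,k-n+1)$. They multiply the bound on $g$ by $\exp(O(\ell^{-1/6}))$.

We then restore steps of size 1. For neighbours $P,Q$, take $F$ from Lemma 1 with $|F|=|P\setminus Q|$. Starting from $P$, exchange the elements of $F$ for those of $Q\setminus P$, one at a time. Then exchange the elements of $P\setminus Q$ for those of $F$. Every set on the way contains $P\setminus F$ or $Q\setminus F$, so this costs a factor $\exp(O(\ell^{-1/2}))$.

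The levels decrease geometrically, so the product of all these factors is bounded. If we reach a level below $2\ell_0$, we continue one level at a time, using the pairs from Lemma 2 in (8). This costs another bounded factor and proves the claim.

Now let $X$ vary. By (5), each $X(t)$ has a chain with $g\le g_0$, and this chain is admissible on a neighbourhood of $t$. By compactness, $[0,1]$ divides into finitely many closed intervals, each with a chain that is admissible throughout. On each interval we use the end of its chain, and at each common endpoint we insert the walk from the claim. #

Apply Theorem 1 to $X(X^TX)^{-1/2}$, for which $\|A^+\|_F^2=n+\|Y\|_F^2$. With $k=n$ this gives the upper bound in (4), in both norms.

We turn to the lower bound. A *Gaussian matrix* has independent real standard normal entries. We use the following known results.

**(G1)** The singular values of a $p\times q$ Gaussian matrix, $p\le q$, lie in $[\sqrt q-\sqrt p-t,\ \sqrt q+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ [4, Theorem II.13].

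**(G2)** For $p\le q/2$, a $q\times q$ Gaussian matrix has at least $p$ singular values below $Cp/\sqrt q$, with probability at least $1-Ce^{-cp^2}$ [20].

**(G3)** If a set of matrices has Gaussian measure at least $1/2$, then a Gaussian matrix is at Frobenius distance less than $t$ from it with probability at least $1-e^{-t^2/2}$ [16].

**(G4)** Let $H=A_0+\sum_e z_eA_e$, where the coefficient matrices are symmetric of order $N\ge2$ and the $z_e$ are independent standard normal variables. Put

$$H_{\rm free}=A_0\otimes I+\sum_eA_e\otimes(\lambda_e+\lambda_e^*).$$

Here the $\lambda_e$ are the creation operators on a full Fock space $\mathcal F$, so that $\lambda_e^*\lambda_{e'}=\delta_{ee'}I$. Let

$$\sigma^2=\Big\|\sum_eA_e^2\Big\|_2,\qquad \chi=\max_{|a|=1}\Big\|\sum_ea_eA_e\Big\|_F.$$

With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within $C\big(\sqrt{\chi\sigma}\,(\log N)^{3/4}+\chi t\big)$ of the spectrum of $H_{\rm free}$. This is [3, Theorem 2.10]; the parameter multiplying $t$ there is at most $\chi$.

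Write $P_N$ for the orthogonal projector onto a subspace $N$, and put $D(N,N')=\frac12\|P_N-P_{N'}\|_F^2$. The next two lemmas describe what happens when several subspaces are intersected with the kernel of one Gaussian matrix. The first says that they stay apart.

**Lemma 3.** Let $N,N'\subset\mathbb R^m$ have dimension $j$, and let $\Gamma$ be Gaussian of size $(j-j^*)\times m$. If $C\le b\le\min(D(N,N'),\,j^*/8)$, then

$$D(N\cap\ker\Gamma,\ N'\cap\ker\Gamma)\ge b/4$$

with probability at least $1-j\exp(-cb/\log j)$.

**Proof:** Impose the rows of $\Gamma$ one at a time. Let $P,P'$ be the current projectors, of rank $u$. Put $t=\operatorname{tr}PP'$, so that $D=u-t$. For the next row $z$, put $x=Pz$ and $y=P'z$, and let $\phi$ be the angle between them. The new projectors are $P-xx^T/|x|^2$ and $P'-yy^T/|y|^2$. Hence $D$ changes by

$$\Delta=\sin^2\phi-\frac{|(I-P')x|^2}{|x|^2}-\frac{|(I-P)y|^2}{|y|^2}.$$

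Each of the last two terms has mean $D/u$.

Write $\sin^2\phi=V/H$, where $H=|x|^2|y|^2$ and $V=H-(x^Ty)^2\ge0$. The Gaussian fourth moment formula gives

$$\mathbb EV=u^2-t^2+t-\operatorname{tr}(PP'PP')\ge u^2-t^2.$$

Moments of Gaussian polynomials of bounded degree are equivalent, so $(\mathbb EV^2)^{1/2}\le C\,\mathbb EV$. Also $\mathbb E(H-u^2)^2\le Cu^3$. Using $1/H\ge u^{-2}-(H-u^2)u^{-4}$ and the Cauchy–Schwarz inequality, we get

$$\mathbb E\sin^2\phi\ge(1-t^2/u^2)(1-Cu^{-1/2}).$$

In the other direction, $\mathbb E\sin^2\phi\le\mathbb E(|x-y|^2/|x|^2)\le CD/u$, again by Cauchy–Schwarz. Consequently

$$|\Delta|\le2,\qquad \mathbb E\Delta\ge-\frac{D^2}{u^2}-\frac{CD}{u^{3/2}},\qquad \mathbb E\Delta^2\le\frac{CD}{u}.$$

If the final value is below $b/4$, there is a run of steps that starts with $D\ge b-2$, keeps $D<b$, and ends below $b/4$. Along this run the conditional means sum to at least $-b^2/j^*-Cb/\sqrt{j^*}\ge-b/4$. The conditional variances sum to at most $Cb\log j$. So the martingale part falls by at least $b/2-2$.

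Fix the start of the run, and stop the process when $D\ge b$. Freedman's inequality [6] bounds the probability of a fall by $s$ by $\exp(-s^2/(2v+2Rs))$, when the increments are bounded by $R$ and the conditional variances sum to at most $v$. Here this is at most $\exp(-cb/\log j)$. There are at most $j$ starting points. #

The second lemma says that separated subspaces become closer to orthogonal. We shall repeatedly use the fact that

$$\Big\|\sum_iP_{N_i}\Big\|_2=\max\Big\{\Big|\sum_iv_i\Big|^2:\ v_i\in N_i,\ \sum_i|v_i|^2=1\Big\}.\tag{9}$$

**Lemma 4.** Let $n\ge2$. Consider at most $n$ subspaces $N_i\subset\mathbb R^m$ of dimension $j\le n$, with projectors $P_i$ satisfying $\|\sum_iP_i\|_2\le M$. Let $\Gamma$ be Gaussian with $(1-\delta)j$ rows, where $0<\delta<1$. Put

$$q_{il}=\frac{\operatorname{tr}P_iP_l}{j},\qquad a=\max_i\sum_l\frac{q_{il}}{\max(\delta,1-q_{il})},\qquad \Lambda=\frac{8M}{\delta^2}.$$

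If $j\ge CM^5\delta^{-4}\log^4n$, then with probability at least $1-e^{-\log^2n}$ all vectors $v_i\in N_i$ satisfy

$$\Big|\sum_iv_i\Big|^2\le\big(28\delta(M+a)+1\big)\sum_i|v_i|^2+\frac\Lambda j\sum_i|\Gamma v_i|^2.\tag{10}$$

**Proof:** We first prove the inequality in the free model. There $\Gamma/\sqrt j$ is replaced by $\mathcal A+\mathcal B^*$, where

$$\mathcal A=j^{-1/2}\sum_{x,y}e_xe_y^T\otimes\lambda_{xy},\qquad \mathcal B=j^{-1/2}\sum_{x,y}e_ye_x^T\otimes\lambda_{xy}.$$

Here $x$ runs over the rows of $\Gamma$ and $y$ over its columns. We identify an $m\times m$ matrix $Q$ with $Q\otimes I$. Then

$$\mathcal A^*\mathcal A=(1-\delta)I,\qquad \mathcal B^*Q\mathcal B=\frac{\operatorname{tr}Q}{j}\,I.\tag{11}$$

Consider vectors $v_i\in N_i\otimes\mathcal F$ with $(\mathcal A+\mathcal B^*)v_i=0$ and $\sum|v_i|^2=1$. Let $\mu\le M$ be the supremum of $|\sum v_i|^2$ over such families. Put $y_i=\mathcal B^*v_i=-\mathcal Av_i$. For any matrices $Q_i$, (11) gives

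$$\Big|\sum_iQ_i\mathcal By_i\Big|^2=\frac{1-\delta}{j}\sum_{p,q}\Big|\sum_i(Q_i)_{pq}v_i\Big|^2\le\frac\mu j\sum_i\|Q_i\|_F^2\,|v_i|^2.\tag{12}$$

The operator $P_i\mathcal B$ is an isometry. Hence $v_i=u_i+r_i$, where

$$u_i=P_i\mathcal By_i,\qquad P_ir_i=r_i,\qquad \mathcal B^*r_i=0,\qquad |r_i|^2=\delta|v_i|^2.$$

By (11), $\langle u_i,u_l\rangle=(1-\delta)q_{il}\langle v_i,v_l\rangle$. Therefore

$$\langle v_i,v_l\rangle=(1+\alpha_{il})\big(\langle u_i,r_l\rangle+\langle r_i,u_l\rangle+\langle r_i,r_l\rangle\big),\qquad \alpha_{il}=\frac{(1-\delta)q_{il}}{1-(1-\delta)q_{il}}.\tag{13}$$

The symmetric matrix $(\alpha_{il})$ is nonnegative, has row sums at most $a$, and satisfies $\alpha_{il}(1-q_{il})\le1$.

We sum (13) over $i$ and $l$. We have $|\sum u_i|^2\le\mu$ by (12), and $|\sum r_i|^2\le\delta M$ by (9). So the terms without $\alpha_{il}$ contribute at most $2\sqrt{\mu\delta M}+\delta M$.

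For the other terms, note that $\langle u_i,r_l\rangle=\langle(P_i-P_l)\mathcal By_i,r_l\rangle$. Since $\|P_i-P_l\|_F^2=2j(1-q_{il})$, (12) gives

$$\sum_l\Big|\sum_i\alpha_{il}(P_i-P_l)\mathcal By_i\Big|^2\le2\mu\sum_{i,l}\alpha_{il}|v_i|^2\le2\mu a.$$

These terms therefore contribute at most $2\sqrt{2\mu\delta a}+\delta a$. With $s=\delta(M+a)$ we obtain $\mu\le2\sqrt{3\mu s}+s$, and hence $\mu\le14s$.

By (11), $|P_i(\mathcal A^*+\mathcal B)y|\ge(1-\sqrt{1-\delta})|y|\ge\frac\delta2|y|$ for all $y$. So an arbitrary $v_i\in N_i\otimes\mathcal F$ lies within $\frac2\delta|(\mathcal A+\mathcal B^*)v_i|$ of the kernel in that space. Splitting off the components in the kernels, we get

$$\Big|\sum_iv_i\Big|^2\le28s\sum_i|v_i|^2+\Lambda\sum_i|(\mathcal A+\mathcal B^*)v_i|^2.\tag{14}$$

It remains to transfer (14) to $\Gamma$. We may assume $M>28s$, since otherwise (10) follows from (9). Let $J$ be the symmetric operator on $\bigoplus N_i$ with quadratic form $|\sum v_i|^2$. Define

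$$Tv=\Big(\big(\sqrt{\Lambda/j}\;\Gamma v_i\big)_i,\ (MI-J)^{1/2}v\Big),\qquad H=\begin{bmatrix}0&T^T\\T&-I\end{bmatrix}.$$

Let $x_0>0$ solve $x_0(1+x_0)=M-28s$. Inequality (14) says that $T_{\rm free}^*T_{\rm free}\succeq(M-28s)I$. Taking a Schur complement shows that $H_{\rm free}$ has no spectrum in $(-1,x_0)$.

The parameters in (G4) satisfy $\sigma^2\le\Lambda$ and $\chi^2\le2\Lambda M/j$, and $H$ has order at most $3n^2$. With $t=\log n$, the error in (G4) is at most $C\sqrt\Lambda\,(M/j)^{1/4}\log n\le1/(3\sqrt M)$.

Now $H$ has an eigenvalue $x\ge0$ with $x(1+x)=\sigma_{\min}(T)^2$. Thus $x\ge x_0-1/(3\sqrt M)$, which gives $\sigma_{\min}(T)^2\ge M-28s-1$. This is (10). #

A fixed $n\times n$ Gaussian matrix typically has smallest singular value of order $n^{-1/2}$ [5]. We now show that no long walk can stay much above this level.

**Theorem 2.** Fix $0\le\eta<\varepsilon<1/2$. Let $n$ be sufficiently large, and let $X$ be an $m\times n$ Gaussian matrix with $n\le m\le n^2$. With probability at least $1-e^{-n\log^2n}$, every walk of $n$-sets with steps at most $n^\eta$, whose ends are at distance at least $\varepsilon n$, contains a set $S$ with

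$$\sigma_{\min}(X_S)\le n^{\varepsilon-1/2}.$$

**Proof:** Fix $\beta\in(\eta,\varepsilon)$ and put

$$h=\lceil12/\beta\rceil,\qquad L=\lceil n^{(1-\beta)/h}\rceil,\qquad j_s=\lfloor n/L^s\rfloor,\qquad \tau=\lfloor j_h/L\rfloor.$$

For large $n$ we have $j_h\sim n^\beta$, $j_h\ge L^{12}$ and $\tau\ge L^{10}$. In this proof constants may depend on $\varepsilon$ and $\beta$.

*Step 1: a tree of sets.* Put $b_s=\varepsilon n(5L)^{-s}$, so that $n^\eta\le b_h/2$. A *segment of depth $s$* is a part of the walk that starts at a set $P$ and ends at the first later set at distance at least $b_s$ from $P$. The walk begins with a segment of depth 0.

A segment of depth $s<h$ starting at $P$ contains $L$ segments of depth $s+1$, which we call its children. Child $a$, for $0\le a<L$, starts at the first set at distance at least $5ab_{s+1}$ from $P$. The distances from $P$ to the sets of this child lie between $(5a-2)b_{s+1}$ and $(5a+2)b_{s+1}$. Hence the child ends inside its parent, and sets in different children $a,a'$ are at distance at least $|a-a'|b_{s+1}$.

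Let $S_i$, for $i\in\{0,\dots,L-1\}^h$, be the first sets of the resulting segments of depth $h$. If $i$ and $l$ first differ in position $t$, put $\Delta_{il}=|i_t-l_t|\,j_t$. Then

$$|S_i\setminus S_l|\ge c\Delta_{il}.\tag{15}$$

There are at most $m^n$ choices for the first set of the walk. Given the first set of a segment of depth $s$, there are at most $m^{3b_s}$ choices for the first set of each child. So, whatever the length of the walk, $(S_i)$ is one of at most $m^{5Ln}$ families.

It therefore suffices to fix a family satisfying (15) and to prove that

$$\mathbb P\Big(\min_i\sigma_{\min}(X_{S_i})>Cj_h/\sqrt n\Big)\le he^{-L^2n/2}.\tag{16}$$

*Step 2: the induction hypothesis.* Put $Z=X^T$, and let $\mathbb R^{S}\subset\mathbb R^m$ be the coordinate subspace of $S$. We reveal the rows of $Z$ in blocks. The block leading from stage $s$ to stage $s+1$ has $j_s-j_{s+1}-\tau$ rows. Let $Z_s$ consist of the rows revealed by stage $s$.

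We maintain a set $I_s$ of at least $2^{-s}L^h$ indices, and subspaces $N_i\subset\mathbb R^{S_i}\cap\ker Z_s$ of dimension $j_s$ for $i\in I_s$. An *$s$-class* consists of the indices in $I_s$ with prescribed last $h-s$ digits. We require the following.

(a) $D(N_i,N_l)\ge c\min(j_s,\Delta_{il})$ for $i\ne l$.

(b) $\|\sum P_{N_i}\|_2\le C\log n$ when the sum runs over an $s$-class.

(c) If $s\ge1$, there are subspaces $W_i\subset\mathbb R^{S_i}$ of dimension $2j_s$, orthogonal to $N_i$, with

$$\|Z_sP_{W_i}\|_2\le\frac{Cj_s}{\sqrt n},\qquad \Big\|\sum_{i\in I_s}P_{W_i}\Big\|_2\le CL^{h-s+1}\log n.$$

The constants may deteriorate at each of the $h$ stages. At stage 0 we take all indices, with $N_i=\mathbb R^{S_i}$ and $W_i=0$. Then (a) follows from (15), and the classes in (b) are singletons.

Suppose we reach stage $h$. Only $j_h+h\tau<3j_h$ rows remain, so for any $i\in I_h$ they annihilate a unit vector $v\in N_i\oplus W_i$. Then $|Zv|\le Cj_h/\sqrt n$. Thus (16) follows if each stage fails with conditional probability at most $e^{-L^2n/2}$.

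*Step 3: a typical block.* Condition on $Z_s$ and fix subspaces as above. Write $j=j_s$ and $j'=j_{s+1}$. The next block has $(1-\delta)j$ rows, where $\delta=(j'+\tau)/j$ is of order $1/L$. We claim that a Gaussian block $\Gamma_0$ has all the following properties with probability at least $1/2$.

(i) Each restriction $\Gamma_0|_{N_i}$ has full row rank, with smallest singular value at least $j'/(4\sqrt j)$. It has norm at most $Cj'/\sqrt j$ on some subspace of dimension $5j'$. If $s\ge1$, each $\Gamma_0|_{W_i}$ has full row rank, with smallest singular value at least $\sqrt j/4$.

(ii) The kernels $K_i=N_i\cap\ker\Gamma_0$ satisfy $D(K_i,K_l)\ge c\min(j',\Delta_{il})$ for $i\neq l$.

(iii) On each $(s+1)$-class, all $v_i\in N_i$ satisfy

$$\Big|\sum v_i\Big|^2\le C\log n\sum|v_i|^2+\frac{L^4}{j}\sum|\Gamma_0v_i|^2.$$

Property (i) follows from (G1) and (G2); for (G2) we complete $\Gamma_0|_{N_i}$ to a square Gaussian matrix. Property (ii) follows from (a) and Lemma 3, since $\Delta_{il}\ge j_h$.

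For (iii) we use Lemma 4. An $(s+1)$-class is a union of at most $L$ of the $s$-classes, so we may take $M=CL\log n$. To bound $a$, fix $i$ in the class. The term $l=i$ contributes $1/\delta$. If $l$ differs from $i$ only in position $s+1$, then (a) gives $1-q_{il}\ge c|i_{s+1}-l_{s+1}|/L$, and these terms contribute $O(L\log L)$. For every other $l$ we have $1-q_{il}\ge c$, and $\sum_lq_{il}\le M$. Hence $a\le CL\log n$, and (10) gives (iii).

There are $O(n^2)$ conditions in all, and each fails with probability smaller than any power of $1/n$. This proves the claim.

*Step 4: the actual block.* By (G3), except with probability $e^{-L^2n/2}$, the actual block can be written as

$$\Gamma=\Gamma_0+E,\qquad \|E\|_F\le L\sqrt n,$$

where $\Gamma_0$ satisfies (i)–(iii). By (b) and (c),

$$\sum_{i\in I_s}\big(\|EP_{N_i}\|_F^2+\|EP_{W_i}\|_F^2\big)\le CL^{h-s+3}\,n\log n.$$

So at least half of the terms are at most $L^4j$. Let $I_{s+1}$ consist of their indices. For such an index, each of $EP_{N_i}$ and $EP_{W_i}$ has at most $\tau$ singular values above

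$$\theta=L^2\sqrt{j/\tau}\le\sqrt j/L^3.$$

Choose $\widetilde N_i\subset N_i$, of codimension $\tau$, on which $E$ has norm at most $\theta$. Then choose $N_i'\subset\widetilde N_i\cap\ker\Gamma$ of dimension $j'$. We check (a)–(c) at stage $s+1$ for the spaces $N_i'$.

On $N_i'$ we have $|\Gamma_0v|=|Ev|\le\theta|v|$. So (iii) and (9) give (b).

By (i), $\|(I-P_{K_i})P_{N_i'}\|_F\le(4\sqrt j/j')\|EP_{N_i}\|_F\le CL^3$. Since $\dim K_i=j'+\tau$,

$$\|P_{K_i}-P_{N_i'}\|_F^2\le\tau+CL^6=o(j_h).$$

Now (ii) and the triangle inequality give (a).

For (c), suppose first that $s\ge1$. By (i) and Weyl's inequality, all but at most $\tau$ singular values of $\Gamma|_{W_i}$ exceed $\sqrt j/8$. Let $R_i$ be the span of the corresponding left singular vectors. On the subspace of dimension $5j'$ in (i), impose the conditions

$$v\in\widetilde N_i,\qquad v\perp N_i',\qquad \Gamma v\in R_i.$$

These are at most $j'+2\tau\le3j'$ linear conditions, so they hold on a subspace $V_i$ of dimension $2j'$. There $|\Gamma v|\le C(j'/\sqrt j)|v|$. Hence there is a linear map $w:V_i\to W_i$ with

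$$\Gamma(v+w(v))=0,\qquad |w(v)|\le C(j'/j)|v|.$$

Put $W_i'=\{v+w(v):v\in V_i\}$. This space is orthogonal to $N_i'$, and $|v+w(v)|\ge|v|$. Moreover

$$|Z_{s+1}(v+w(v))|=|Z_sw(v)|\le\frac{Cj'}{\sqrt n}|v|.$$

Finally, (9), (b) and (c) at stage $s$ give

$$\Big\|\sum_iP_{W_i'}\Big\|_2\le2\Big\|\sum_iP_{N_i}\Big\|_2+\frac{C}{L^2}\Big\|\sum_iP_{W_i}\Big\|_2\le CL^{h-s}\log n.$$

If $s=0$, we omit the condition involving $R_i$ and take $W_i'=V_i$. The same bounds hold because $j=n$.

This completes the induction and proves (16). A union bound over the families of Step 1 proves the theorem. #

We can now construct the paths for the lower bound in (4).

**Theorem 3.** Fix $0\le\eta<\varepsilon<1/2$, and let $d=\min(n,m-n)$ be sufficiently large. There is a continuous path of real $m\times n$ matrices of rank $n$ with the following properties.

1. At every time, some $n$-set satisfies (3).
2. Every continuation by $n$-sets with steps at most $d^\eta$ uses, at some time, a set with
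$$\|Y\|_2\ge d^{-\varepsilon}\sqrt{n(m-n)}.$$

If $m\ge2n$, the path can be taken to be a straight segment.

**Proof:** Suppose first that $m\ge2n$. Put $\nu=\lfloor n/4\rfloor$ and choose $\eta<\eta'<\varepsilon'<\varepsilon$. Call a $2\nu\times\nu$ matrix *suitable* if its singular values lie in $[\sqrt\nu/4,\,4\sqrt\nu]$ and its upper square block $U$ satisfies $U^TU\succeq(\log\nu)I$.

A Gaussian matrix is suitable with probability at least $e^{-C\nu\log\nu}$. Indeed, by (G1) and [5], with probability at least $1/2$ its singular values lie in $[\sqrt\nu/4,\,3\sqrt\nu]$ and $W=U^TU\succeq\nu^{-2}I$. The density of $W$ is proportional to $(\det W)^{-1/2}e^{-\operatorname{tr}W/2}$. Keep the lower block fixed and translate $W$ by $(\log\nu)I$. This maps the event just described into the suitable event, and lowers the density by a factor of at most $e^{C\nu\log\nu}$.

The failure probability in Theorem 2 is much smaller than $e^{-2C\nu\log\nu}$. Hence there are suitable matrices $G_1,G_2$ such that $G=\begin{bmatrix}G_1\\G_2\end{bmatrix}$ satisfies the conclusion of Theorem 2, with $\nu,\eta',\varepsilon'$ in place of $n,\eta,\varepsilon$.

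Put $p=\lfloor(m-n)/(4\nu)\rfloor\ge1$, and stack $p$ copies of

$$\begin{bmatrix}(1-t)G_1\\tG_2\end{bmatrix}.$$

Let $X(t)$ be the direct sum of this stack and $I_{n-\nu}$, with zero rows added to make $m$ rows.

For $t\le1/2$, select the identity rows and one copy of the upper block of $G_1$. For $t\ge1/2$, use $G_2$ instead. In both cases

$$1+\|Y\|_2^2=\|XA^{-1}\|_2^2\le Cp\nu/\log\nu\le m.$$

This proves the first property.

For the second, we may assume that all sets in use are nonsingular. Each then consists of the identity rows and multiples of $\nu$ distinct rows of $G$. The continuation therefore induces a walk of $\nu$-sets in $G$ with steps at most $d^\eta\le\nu^{\eta'}$. This walk starts inside $G_1$ and ends inside $G_2$.

By Theorem 2, the walk contains a set $S$ with $|G_Sv|\le\nu^{\varepsilon'-1/2}$ for some unit vector $v$. Extend $v$ by zeros. At any time at which the corresponding selection is in use,

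$$|Av|\le\nu^{\varepsilon'-1/2},\qquad |X(t)v|\ge\sqrt{p\nu}/8.$$

Since $p\nu\ge(m-n)/8$, it follows that $1+\|Y\|_2^2\ge c(m-n)n^{1-2\varepsilon'}$. For large $n$ this gives the second property.

If $m<2n$, construct the path with $m-n$ columns, and take a continuous basis of the orthogonal complement of its range. Complementation of index sets preserves distances and nonsingularity, and replaces $BA^{-1}$ by $-(BA^{-1})^T$. So both properties carry over. #

The same obstruction arises when data arrive one row at a time.

**Corollary 1.** Fix $0\le\eta<\varepsilon<1/2$, and let a window of $2n$ consecutive rows slide from the top to the bottom of a $4n\times n$ Gaussian matrix. With probability tending to 1 as $n\to\infty$, the following holds. Every procedure that keeps $n$ rows of the current window, changing at most $n^\eta$ of them at a time, passes through a selection with $\|Y\|_2\ge n^{1-\varepsilon}$ relative to that window.

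**Proof:** By (G1), with probability tending to 1 every window has smallest singular value at least $\sqrt n/4$. The first and last selections are disjoint. Apply Theorem 2 with an exponent strictly between $\eta$ and $\varepsilon$. #

## 3. Discussion

To compare the bounds, take $m=2n$ with $n$ large. On the segment of Theorem 3, a selection with $\|Y\|_2<\sqrt{2n}$ exists at every time. Yet every continuation by single exchanges reaches $\|Y\|_2\ge n^{1-\varepsilon}$, while Theorem 1 provides one with $\|Y\|_F\le Cn$. Thus, for moving matrices, the bound obtained from greedy deletion has the correct exponent. In the worst case the step $\|Y\|_2\le\|Y\|_F$ in (2) also loses no power of $n$.

These results restrict the ways in which (2) could be improved by a power of $d$. One cannot follow an arbitrary deformation of the matrix and repair the selection by a few exchanges at a time. Likewise, by Corollary 1, a rule that achieves $\|Y\|_2<n^{1-\varepsilon}$ on all $2n\times n$ matrices of rank $n$ must sometimes replace more than $n^\eta$ of its rows when one row of the data is replaced, for any fixed $\eta<\varepsilon<1/2$.

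Conjecture (3) for a single real matrix is not decided here, and we prove no lower bound for general polynomial-time algorithms. The constant in Theorem 1 has not been optimised, and its proof gives no polynomial bound on the number of exchanges. It also remains open whether the factor $d^{\varepsilon}$ in (4) can be replaced by a power of $\log d$.

## References

1. U.M. Ascher, R.M.M. Mattheij and R.D. Russell, *Numerical Solution of Boundary Value Problems for Ordinary Differential Equations*, SIAM, Philadelphia, 1995.
2. H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, *SIAM J. Matrix Anal. Appl.*, 34 (2013), pp 1464–1499.
3. A.S. Bandeira, M.T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, *Invent. Math.*, 234 (2023), pp 419–487.
4. K.R. Davidson and S.J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, pp 317–366.
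5. A. Edelman, Eigenvalues and condition numbers of random matrices, *SIAM J. Matrix Anal. Appl.*, 9 (1988), pp 543–560.
6. D.A. Freedman, On tail probabilities for martingales, *Ann. Probab.*, 3 (1975), pp 100–118.
7. D. Gamarnik, The overlap gap property: a topological barrier to optimizing over random structures, *Proc. Natl. Acad. Sci. USA*, 118 (2021).
8. S.A. Goreinov, E.E. Tyrtyshnikov and N.L. Zamarashkin, A theory of pseudoskeleton approximations, *Linear Algebra Appl.*, 261 (1997), pp 1–21.
9. M. Gu and S.C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.*, 17 (1996), pp 848–869.
10. Y.P. Hong and C.-T. Pan, Rank-revealing QR factorizations and the singular value decomposition, *Math. Comp.*, 58 (1992), pp 213–232.
11. F.R. de Hoog and R.M.M. Mattheij, Subset selection for matrices, *Linear Algebra Appl.*, 422 (2007), pp 349–359.
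12. F.R. de Hoog and R.M.M. Mattheij, *A note on subset selection for matrices*, CASA-report 0829, Technische Universiteit Eindhoven, 2008.
13. E.C. Kızıldağ and S. Li, Stable and online algorithms for random matrix discrepancy, arXiv:2610.01591, 2026.
14. I. Kozyrev and A. Osinsky, Subset selection for matrices in spectral norm, arXiv:2507.20435, 2025.
15. I. Kozyrev and A. Osinsky, Subset selection for matrices by volume sampling, arXiv:2610.08576, 2026.
16. M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, 2001.
17. B. Ráth, A short proof of the phase transition for the vacant set of random interlacements, *Electron. Commun. Probab.*, 20 (2015).
18. R. Sengupta and M. Pautov, On the submatrices with the best-bounded inverses, arXiv:2604.05944, 2026.
19. B. Sun, Selecting $2\times2$ submatrices with optimally bounded inverses, arXiv:2611.34506, 2026.
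20. S.J. Szarek, Condition numbers of random matrices, *J. Complexity*, 7 (1991), pp 131–149.
21. J. Xie and Z. Xu, Subset selection for matrices with fixed blocks, *Israel J. Math.*, 245 (2021), pp 1–26.
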